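\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\renewcommand{\L}{\mathbb L}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Model selection for the $\ell_p$-loss among arbitrary linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model selection in the sequence model $Y=\theta+\e\xi\in\R^N$ for the $\ell_p$-loss, $1\le p<\infty$, when the models are arbitrary linear subspaces. We construct a penalized minimum contrast estimator that competes with the best $\ell_p$-approximation from each model. We determine the order of the optimal penalty in terms of $N$, the dimension $D$ and the weight $x$ of a model. For $p\ge2$ and the $p$-th power of the loss, it is $\e^p\big(D+x\min\{x,\log(eN/x)\}^{p/2-1}\big)$. Thus, up to a constant, no subspace costs more than a set of $D$ coordinates, as in the theorem of Birg\'e and Massart for $p=2$, although linear estimators may have to pay $\e^pD^{p/2}$. The same construction gives an $\L_p$ model selection theorem for nonlinear models in nonparametric regression, and exact rates for trigonometric models.
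\end{abstract}

\section{Introduction}
A model selection theorem turns approximation into estimation. The statistician chooses sets $(S_m)_{m\in\M}$, called models, and the theorem supplies an estimator whose risk is comparable to the best trade-off between the distance to a model and its complexity. The basic example is due to Birg\'e and Massart \cite{BM01,Mas07}. Suppose that
\begin{equation}\label{seq}
Y=\theta+\e\xi,\qquad \theta\in\R^N,\quad \xi\sim\mathcal N(0,I_N).
\end{equation}
Let the $S_m$ be linear subspaces of dimensions $D_m$, with weights $x_m\ge1$ such that $\sum_m e^{-x_m}\le1$. Then penalized least squares achieves
\begin{equation}\label{BM}
\E\|\hat\theta-\theta\|_2^2\le C\inf_{m\in\M}\Big\{\inf_{s\in S_m}\|\theta-s\|_2^2+\e^2(D_m+x_m)\Big\}.
\end{equation}
Nothing is assumed about the subspaces or their relative positions, which accounts for the wide use of \eqref{BM}.

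For other losses, adaptive estimation has mostly relied on special structure: kernels in the work of Lepski \cite{Lep91} and Goldenshluger and Lepski \cite{GL09}, and wavelets in that of Donoho, Johnstone, Kerkyacharian and Picard \cite{DJKP95}. Lacour, Massart and Rivoirard \cite{LMR25} asked whether a penalized criterion can be optimal for the $\ell_p$-loss. They treated models spanned by \emph{coordinate vectors}. For $p\ge2$ and equal coordinate weights, their Penalized Comparison to Overfitting (PCO) satisfies an analogue of \eqref{BM} for $\|\cdot\|_p^p$, with a penalty of order
\begin{equation}\label{LMR}
\e^p\min\big\{D_m+x_m^{p/2},\ (\log N)^{p/2-1}(D_m+x_m)\big\}.
\end{equation}
The proof uses the fact that both the loss and the estimators split along coordinates. For other subspaces, even the choice of an estimator in a single model is a problem. Let $p>2$ and let $S$ be the line spanned by $(1,n^{-1/2},\dots,n^{-1/2})\in\R^{n+1}$. The first basis vector is within $n^{1/p-1/2}$ of $S$ in $\ell_p$, but at distance at least $1/2$ from its orthogonal projection on $S$. See \cite{BLS26} for a recent study of this amplification of the bias in the uniform norm.

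A general way around projections is to compare a candidate with the data through linear functionals. This idea goes back to Yatracos \cite{Yat85} and Nemirovski \cite{Nem85}. It was developed by Devroye and Lugosi \cite{DL01} for the $\L_1$-loss, by Goldenshluger \cite{Gol09} for $\L_p$-aggregation, by Juditsky and Nemirovski \cite{JN20} for convex classes, and by Baraud \cite{Bar21} for a range of losses. Combined with a net of each model, it gives the penalty $\e^p(D_m+x_m)^{p/2}$ in \eqref{seq} when $p\ge2$. For $p>2$, this exceeds \eqref{LMR} by a power of the dimension.

We show that this loss is unnecessary, and we find the optimal form of \eqref{BM} for every $1\le p<\infty$.

\subsection{The estimation procedure}\label{sec:proc}
Let $(\mathcal X,\mu)$ be a finite measure space and $W$ the isonormal Gaussian process on $\L_2(\mu)$. The target is $f\in\L_p(\mu)$, the level $\e>0$ is known, and for each bounded measurable $a$ we observe
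\begin{equation}\label{model}
Y(a)=\langle a,f\rangle+\e W(a),\qquad \langle a,f\rangle=\int af\,d\mu .
\end{equation}
The counting measure on $\{1,\dots,N\}$ gives \eqref{seq}, and we then write $\theta$ for $f$. Regression corresponds to a probability measure $\mu$.

Let $1/p+1/p'=1$ and $\kappa=4^{-p}/6$. Let $T$ be a subset of the unit sphere of $\L_p$. A finite set $A$ of bounded functions is \emph{norming} for $T$ if
\[
\|a\|_{p'}\le1\quad(a\in A),\qquad \max_{a\in A}|\langle a,s\rangle|\ge\kappa\quad(s\in T).
\]
Let $(S_m)_{m\in\M}$ be a finite or countable collection of separable subsets of $\L_p$, and let $\pen:\M\to\R_+$. For each pair $(m,m')$, choose a symmetric subset $T_{m,m'}$ of the unit sphere such that
\begin{equation}\label{T}
\frac{s-s'}{\|s-s'\|_p}\in T_{m,m'}\quad\text{if } s\in S_m,\ s'\in S_{m'},\ \|s-s'\|_p>\pen(m)+\pen(m').
\end{equation}
For linear models we take the unit sphere of $S_m+S_{m'}$. Given norming sets $A_{m,m'}$ for the $T_{m,m'}$, define the convex contrast
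\[
\gamma(g)=\sup_{m,m'}\ \max_{a\in A_{m,m'}}\Big(|Y(a)-\langle a,g\rangle|-\pen(m)-\pen(m')\Big)_+ ,
\]
where an empty maximum is $0$. The estimator is any measurable pair $(\hat m,\hat f)$ with $\hat f\in S_{\hat m}$ and
\begin{equation}\label{est}
\gamma(\hat f)+2\pen(\hat m)\le\inf_{m\in\M,\ g\in S_m}\big\{\gamma(g)+2\pen(m)\big\}+\delta .
\end{equation}
For finitely many subspaces of $\R^N$, $\gamma$ is piecewise affine and we take $\delta=0$. In Section~\ref{sec:reg} we take $\delta=\e$. Our penalty is on the scale of the norm, so it is $\pen(m)^p$ that should be compared with \eqref{LMR}.

With the whole dual ball in place of the norming sets and no offsets, $\gamma(g)$ would be $\|Y-g\|_p$, the distance to the overfitted estimator on which PCO is based. Our task is to keep enough functionals to measure the norm on the models while letting through much less noise.

\subsection{Contributions}
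The main result is Theorem~\ref{th:main}, an oracle inequality for arbitrary linear models and every $1\le p<\infty$. Theorem~\ref{th:lower} shows that its penalty has the optimal order in the dimension, the number of models and $N$. For $p\ge2$, this penalty is at most of order \eqref{LMR}, and its dimension term carries no logarithm. For $p>2$ the result is new already for a single model, and no linear estimator achieves it in general (Proposition~\ref{pr:linear}). It rests on a geometric fact, Theorem~\ref{th:norming}: every $D$-dimensional subspace of $\ell_p^N$, $p\ge2$, has a norming set of Gaussian width at most $C_pD^{1/p}$. The case $p\le2$ follows from the classical net argument and is included for completeness.

In regression, Theorem~\ref{th:reg} covers nonlinear models, with a penalty expressed through fat-shattering dimensions. For $2<p<4$ it yields an estimator that matches the best $D$-term $\L_p$-approximation from a bounded orthonormal system, at the same statistical price as in $\L_2$. Theorem~\ref{th:trig} gives the exact price of selection among trigonometric models for every $p>2$.

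These results concern risk. The norming sets may have exponential size, and we do not claim a polynomial-time algorithm.

\subsection{Plan of the paper and notation}
Section~\ref{sec:oracle} contains the oracle inequalities, Section~\ref{sec:minimax} the lower bounds, and Section~\ref{sec:reg} the results on regression. Proofs are collected in Section~\ref{sec:proofs}.

We set $d_p(f,S)=\inf_{s\in S}\|f-s\|_p$ and write $|A|$ for the cardinality of $A$. The notation $u\lesssim v$ means $u\le Cv$, and $u\approx v$ means $u\lesssim v\lesssim u$. Unless stated otherwise, constants depend only on $p$.

\section{Oracle approach and norming sets}\label{sec:oracle}
\subsection{A general oracle inequality}
The first result is deterministic. It is a penalized form of the minimum distance argument of \cite{Yat85,Gol09}.
\begin{theorem}\label{th:general}
Let $Z=\sup_{m,m'}\max_{a\in A_{m,m'}}\big(\e|W(a)|-\pen(m)-\pen(m')\big)_+$. For every $m\in\M$,
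\[
\|\hat f-f\|_p\le\Big(1+\frac2\kappa\Big)d_p(f,S_m)+\frac{4\pen(m)+2Z+\delta}{\kappa}.
\]
\end{theorem}
The penalty therefore has to dominate the noise on the norming sets, which is governed by
\[
w(A)=\E\max_{a\in A}|W(a)|,\qquad \sigma(A)=\max_{a\in A}\|a\|_2 .
\]

\subsection{Norming sets of small width}
From here to the end of Section~\ref{sec:minimax} we work in Model~\eqref{seq}.
\begin{theorem}\label{th:norming}
Let $S\subset\R^N$ be a subspace of dimension $D\ge1$. Its $\ell_p$ unit sphere has a norming set $A$ with
\[
w(A)\lesssim D^{1/p}\quad\text{if } p\ge2,\qquad w(A)\lesssim N^{1/p-1/2}\sqrt D\quad\text{if } p\le2 .
\]
\end{theorem}
For $p\ge2$, the bound has the order of $\E\|\xi\|_p$ in dimension $D$. It cannot be obtained by embedding $S$ into $\ell_p^n$ with $n\approx D$, since such an embedding may require $n\gtrsim D^{p/2}$ (see \cite{BLM89}).

Instead, we build the functional attached to a unit vector $s$ from approximate level sets of $s$, and we describe each level separately. Levels $t\le D^{-1/p}$ are read from a net of $S$, with a description length of order $D$. A higher level contains at most $k=t^{-p}$ coordinates. We show that it can be described, with few errors, with a length of order $k\log(eD/k)$, as if $S$ were a coordinate subspace.

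\subsection{Oracle inequalities for arbitrary linear models}
For $D\ge0$ and $1\le x\le N$, let
\[
\psi_{p,N}(D,x)=\begin{cases}
N^{1-p/2}(D+x)^{p/2}&\text{if } 1\le p\le2,\\[2pt]
D+x\,\min\{x,\log(eN/x)\}^{p/2-1}&\text{if } 2\le p<\infty.
\end{cases}
\]
\begin{theorem}\label{th:main}
Let $1\le p<\infty$. Let $(S_m)_{m\in\M}$ be any linear subspaces of $\R^N$, with dimensions $D_m$ and weights $x_m\in[1,N]$ such that $\Sigma=\sum_me^{-x_m}\le1$. Use the norming sets of Theorem~\ref{th:norming} and
\[
\pen(m)=K_p\,\e\,\psi_{p,N}(D_m,x_m)^{1/p},
\]
where $K_p\ge1$ is a large enough constant. Then, for every $\theta\in\R^N$,
\begin{equation}\label{main}
\E\|\hat\theta-\theta\|_p^p\lesssim\inf_{m\in\M}\Big\{d_p(\theta,S_m)^p+\e^p\psi_{p,N}(D_m,x_m)\Big\}.
\end{equation}
If $p>2$, one may also add the model $\{0\}$ with zero penalty. The infimum then includes the term $\|\theta\|_p^p$, and the remainder $\e^p(\Sigma+N^{-p})$ is added to the right-hand side.
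\end{theorem}
For $p=2$ this is \eqref{BM}. The restriction $x_m\le N$ is harmless, since $\psi_{p,N}(D,N)\approx N$ is already the cost of the whole space. If $p\ge2$ and there are at most $\exp(D^{2/p})$ models of each dimension $D\ge1$, the complexity term is of order $\e^pD_m$.

As an example, let $p\ge2$ and let $X$ be any $N\times P$ matrix. Give the span of $D$ columns the weight $2D\log(eP/D)$, discard the models whose weight exceeds $N$, and add $\R^N$ with weight $N$. With no condition on the design, and with $|\beta|_0$ the number of nonzero entries of $\beta$,
\[
\E\|\hat\theta-\theta\|_p^p\lesssim\inf_{\beta\ne0}\Big\{\|X\beta-\theta\|_p^p+\e^p|\beta|_0\log\big(eP/|\beta|_0\big)\log^{p/2-1}(eN)\Big\}.
\]

The weighted losses of \cite{LMR25} are covered as well. Split the coordinates into slices $\Lambda_j$ of sizes $N_j$, and put $\|\theta\|_{p,\omega}^p=\sum_j\omega_j\sum_{i\in\Lambda_j}|\theta_i|^p$ with $\omega_j\ge0$. Let $D_{m,j}$ be the dimension of the restriction of $S_m$ to $\Lambda_j$. In slice $j$, give the distinct nonzero restrictions weights $x_{m,j}\in[1,N_j]$, and assume that the corresponding sum $\Sigma_j$ is at most $1$. Applying Theorem~\ref{th:main} in each slice and summing gives the following.
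\begin{corollary}
For $p>2$, the resulting estimator satisfies
\begin{multline*}
\E\|\hat\theta-\theta\|_{p,\omega}^p\lesssim\inf_{m\in\M}\Big\{\inf_{s\in S_m}\|\theta-s\|_{p,\omega}^p+\e^p\sum_{j:\,D_{m,j}>0}\omega_j\psi_{p,N_j}(D_{m,j},x_{m,j})\Big\}\\
+\e^p\sum_j\omega_j(\Sigma_j+N_j^{-p}).
\end{multline*}
\end{corollary}
\begin{remark}
The upper bounds use the law of the noise only through \eqref{conc} below. By Talagrand's comparison theorem \cite[Sections 8.5--8.6]{Ver18}, that inequality holds with larger constants whenever $\E e^{\langle a,\xi\rangle}\le e^{\|a\|_2^2/2}$ for all $a$. Hence Theorem~\ref{th:main} remains true for sub-Gaussian noise.
\end{remark}

\section{Minimax approach}\label{sec:minimax}
\subsection{Optimality of the penalty}
\begin{theorem}\label{th:lower}
Let $1\le p<\infty$, $1\le D\le N$ and $M\ge1$, with $x=1+\log M\le N$. There is a collection of at most $M$ subspaces of $\R^N$, of dimension at most $D$, such that
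\[
\inf_{\hat\theta}\ \sup_{\theta\in\bigcup_mS_m}\E\|\hat\theta-\theta\|_p^p\gtrsim\e^p\psi_{p,N}(D,x).
\]
\end{theorem}
The bias term vanishes on the models. Hence, whatever constant is allowed in front of it, no function of $(D,x,N)$ of smaller order can replace $\psi_{p,N}$ in \eqref{main}. Particular collections may of course admit smaller penalties, as coordinate models do for $p<2$ \cite{LMR25}. A penalty valid for all linear models and independent of $N$ exists if and only if $p\ge2$.

\subsection{Comparison with linear estimators}
Applied to a single model, Theorem~\ref{th:main} bounds the minimax risk of any set $\Theta\subset\R^N$ by its Kolmogorov widths: for $p\ge2$,
\[
\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|_p^p\lesssim\inf_{D\ge1}\Big\{\inf_{\dim S\le D}\ \sup_{\theta\in\Theta}d_p(\theta,S)^p+\e^pD\Big\}.
\]
For $p=2$, a projection estimator achieves this bound. For $p>2$, the underlying oracle inequality requires a nonlinear estimator.
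\begin{proposition}\label{pr:linear}
Let $p>2$ and $C\ge1$. For all large $D$, there exist $N$ and a subspace $S\subset\R^N$ of dimension at most $2D$ with the following property. If a matrix $Q$ satisfies $\E\|QY-\theta\|_p^p\le C\,d_p(\theta,S)^p+\e^pv$ for all $\theta$, then $v\ge cD^{p/2}$, where $c>0$ depends only on $p$ and $C$.
\end{proposition}

\section{Nonparametric regression}\label{sec:reg}
In this section $\mu$ is a probability measure and $p>2$. Model~\eqref{model} then includes Gaussian white noise on $[0,1]$. It also includes regression at any $n$ design points with independent $\mathcal N(0,\sigma^2)$ errors, by taking for $\mu$ the empirical measure of the design and $\e=\sigma/\sqrt n$.

The penalty of Theorem~\ref{th:main} is calibrated for subspaces concentrated on a few design points. We now give a penalty that benefits from the regularity of the models, which need no longer be linear.

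Let $T$ be a set of functions on $\mathcal X$. Its fat-shattering dimension $\fat_T(t)$ is the largest $d$ for which there exist points $z_1,\dots,z_d$ and reals $r_1,\dots,r_d$ such that, for every $\epsilon\in\{-1,1\}^d$, some $s\in T$ satisfies $\epsilon_i(s(z_i)-r_i)\ge t$ for all $i$. Put
\[
\Delta_p(T)=\sum_{j\ge0}(j+1)^22^{j(p-2)}\fat_T(2^{j-4}),\qquad B(T)=\sup_{s\in T,\ z\in\mathcal X}|s(z)|.
\]
Both are $0$ if $T$ is empty. Unlike an entropy integral, $\Delta_p$ involves only large scales.
\begin{theorem}\label{th:reg}
Let $x_m\ge1$ with $\sum_me^{-x_m}\le1$. Assume that $\pen(m)\ge\e$, that \eqref{T} holds, and that for all $m,m'$
\[
\pen(m)+\pen(m')\ge K_p\,\e\sqrt{\Delta_p(T_{m,m'})+B(T_{m,m'})^{p-2}(x_m+x_{m'})},
\]
with $K_p$ large enough. Then the norming sets can be chosen so that, for all $f\in\L_p$,
\[
\E\|\hat f-f\|_p^p\lesssim\inf_{m\in\M}\big\{d_p(f,S_m)^p+\pen(m)^p\big\}.
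\]
\end{theorem}
\begin{corollary}\label{cor:reg}
(i) Let $\varphi_1,\dots,\varphi_P$ be orthonormal and bounded by $\Phi$, and let $S_D$ be the set of linear combinations of at most $D$ of them. If $2<p<4$, there is an estimator such that, for all $f\in\L_p$,
\[
\E\|\hat f-f\|_p^p\lesssim\inf_{1\le D\le P}\Big\{d_p(f,S_D)^p+\big(\Phi^2\e^2D\log(eP/D)\big)^{p/2}\Big\}.
\]
(ii) Let $F$ be a separable, convex and symmetric class bounded by $1$, with $\fat_F(t)\le Rt^{-\alpha}$ for all $t>0$. If $2<p<2+\alpha$ and $\e\le1$, there is an estimator such that, for all $f\in\L_p$,
\[
\E\|\hat f-f\|_p^p\le C_{p,\alpha,R}\big\{d_p(f,F)^p+\e^{2p/(2+\alpha)}\big\}.
\]
\end{corollary}
In (i), the bias term is the error of best $D$-term approximation in $\L_p$. In the Fourier basis, keeping the $D$ largest coefficients may lose a factor $D^{1/2-1/p}$ against it, even without noise \cite{Tem98}. For bounded variation, $\alpha=1$ in (ii), which gives the rate $n^{-1/3}$ for $p<3$. This is the range known for isotonic regression \cite{Zha02}.

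The last result is exact. Let $\mu$ be the Lebesgue measure on $[0,1]$. For a set $\Lambda$ of nonnegative integers, let $S_\Lambda$ be spanned by $\cos(2\pi k\,\cdot)$ and $\sin(2\pi k\,\cdot)$, $k\in\Lambda$. Let $v_p(D,M)$ be the infimum of the $v$ such that, for any $M$ sets $\Lambda_m$ of size at most $D$, some estimator satisfies
\[
\E\|\hat f-f\|_p^p\le C\min_m d_p(f,S_{\Lambda_m})^p+(\e v)^p\qquad\text{for all } f\in\L_p .
\]
\begin{theorem}\label{th:trig}
Let $p>2$ and let $C$ be large enough. With constants depending only on $p$ and $C$,
\[
v_p(D,M)\approx\sqrt D+D^{(p-2)/4}\sqrt{\log(2DM)} .
\]
\end{theorem}
For every $p$, the minimax error on $S_\Lambda$ itself is of order $\e\sqrt{|\Lambda|}$. The second term for $M=1$ is therefore the price of competing with the best approximation. It is negligible exactly when $p<4$. The proof also shows that Corollary~\ref{cor:reg}(i) fails for $p>4$.

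\section{Proofs}\label{sec:proofs}
\subsection{Technical lemmas}
\subsubsection{Classical tools}
\emph{Concentration.} Gaussian concentration \cite[Theorem 3.4]{Mas07} gives, for $\sigma\ge\sigma(A)$ and $y\ge0$,
\begin{equation}\label{conc}
\E\Big(\max_{a\in A}|W(a)|-w(A)-\sigma\sqrt{2y}\Big)_+^p\lesssim\sigma^pe^{-y}.
\end{equation}
This also holds for compact $A\subset\R^N$.

\emph{Order statistics.} If $\P(|Z_i|>u)\le2e^{-u^2/2}$ for $i\le N$, truncation at $u=2\sqrt{\log(eN/k)}$ gives, for $r\ge1$ and $1\le k\le N$,
\begin{equation}\label{top}
\E\max_{|I|=k}\sum_{i\in I}|Z_i|^r\le C_r\,k\log^{r/2}(eN/k).
\end{equation}

\emph{Covering} \cite[Section 3.3]{LT91}. Let $\|\cdot\|$ be a seminorm on a Euclidean space with standard Gaussian vector $\zeta$, and let $\ell\ge\E\|\zeta\|$. The Euclidean ball of radius $r$ is covered by $\exp(Cr^2\ell^2/\rho^2)$ balls of radius $\rho$ for $\|\cdot\|$ (dual Sudakov inequality). The ball of radius $r$ for the dual norm is covered by the same number of Euclidean balls of radius $\rho$ (Sudakov inequality). Here $C$ is universal.

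\emph{Lewis basis} \cite{Lew78}. For $p>2$, every $D$-dimensional subspace of $\R^N$ has a basis $g_1,\dots,g_D$ such that, with $G=(\sum_kg_k^2)^{1/2}$,
\begin{equation}\label{lewis}
\sum_iG(i)^{p-2}g_k(i)g_l(i)=\1_{\{k=l\}}.
\end{equation}

\emph{Lower bounds.} By Anderson's lemma, the minimax risk on a finite-dimensional subspace is $\e^p\E\|\zeta\|_p^p$, where $\zeta$ is its standard Gaussian vector for $\|\cdot\|_2$ \cite[Theorem 28.7]{PW25}. We also use Fano's lemma in the form of \cite[Theorem 2.5]{Tsy09}. Suppose that $f_0=0,f_1,\dots,f_{M'}$, with $M'\ge2$, are at mutual $\L_p$-distances at least $2\rho$, and that $\|f_i\|_2^2\le\e^2(\log M')/8$. Then every estimator has risk at least $\rho^p/4$ at some $f_i$.

\emph{Maurey's argument} \cite{Pis81}. Let $b$ be the mean of a random function bounded by $1$, and let $\bar b$ be the average of $D$ independent copies. Hoeffding's inequality at each point gives
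\begin{equation}\label{maurey}
\E\|\bar b-b\|_p^p\lesssim\mu(\mathcal X)D^{-p/2}.
\end{equation}

\subsubsection{From level sets to norming sets}
A function $a:\mathcal X\to\{-1,0,1\}$ \emph{marks $s$ at level $t$ with error $\eta$} if, outside a set of measure at most $\eta$,
\[
|s|\ge2t\ \Longrightarrow\ a=\sgn s,\qquad\qquad a\ne0\ \Longrightarrow\ as\ge t .
\]
The \emph{exact mark} $\sgn(s)\1_{\{|s|\ge t\}}$ has error $0$. For any function $y$ and any $q\ge1$, Markov's inequality shows that
\begin{equation}\label{mark}
\sgn(y)\1_{\{|y|\ge3t/2\}}\ \text{ marks $s$ at level $t$ with error } \big(2\|s-y\|_q/t\big)^q.
\end{equation}
\begin{lemma}\label{le:code}
Let $p>2$, $t_0>0$, $t_j=2^jt_0$ and $\eta_j=\kappa^24^{-|j|}t_j^{-p}$ for integers $j_-\le j\le j_+$. Let $\A$ be a finite set of $\{-1,0,1\}$-valued functions, with lengths $L(a)\ge1$ such that $\sum_{a\in\A}e^{-L(a)}\le1$. Let $T$ be a subset of the unit sphere of $\L_p$. Suppose that every $s\in T$ has marks $a_j\in\A$, at the levels $t_j$ and with errors $\eta_j$, and that
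\[
\int|s|^p\1_{\{2t_{j_-}\le|s|\le4t_{j_+}\}}d\mu\ge\frac12,\qquad\sum_jt_j^{p-2}L(a_j)\le\Delta .
\]
Then $T$ has a norming set $A$, even with $2\kappa$ in place of $\kappa$, such that $w(A)\lesssim\sqrt\Delta$ and $\sigma(A)\lesssim t_{j_+}^{p/2-1}$.
\end{lemma}
\begin{proof}
Put $u_s=\sum_jt_j^{p-1}a_j$. Let $b_j$ be $a_j$, replaced by the exact mark on its exceptional set, and put $u'_s=\sum_jt_j^{p-1}b_j$. Each $b_j$ has the sign of $s$ or is zero, and it vanishes where $|s|<t_j$. Hence $u'_ss\ge0$ and $|u'_s|\le2|s|^{p-1}$. Where $2t_j\le|s|\le4t_j$ for some $j$, we have $u'_ss\ge4^{1-p}|s|^p$. Therefore $\|u'_s\|_{p'}\le2$ and $\langle u'_s,s\rangle\ge2\cdot4^{-p}=12\kappa$. Since $1/p'\ge1/2$,
\[
\|u_s-u'_s\|_{p'}\le2\sum_jt_j^{p-1}\eta_j^{1/p'}=2\sum_j(\kappa^24^{-|j|})^{1/p'}\le6\kappa .
\]
So $\|u_s\|_{p'}\le3$ and $\langle u_s,s\rangle\ge6\kappa$. We take the finite set $A=\{u_s/3:s\in T\}$.

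Next,
\[
\sum_jt_j^p\|a_j\|_2^2\le\sum_jt_j^p\big(\mu(|s|\ge t_j)+\eta_j\big)\le3 .
\]
Let $U=\max_{a\in\A}|W(a)|/(\|a\|_2\sqrt{L(a)})$, with $0/0=0$. For $y^2\ge2$ we have $\P(U>y)\le2\sum_ae^{-y^2L(a)/2}\le2e^{1-y^2/2}$, so $\E U\lesssim1$. By the Cauchy--Schwarz inequality,
\[
|W(u_s)|\le U\sum_j\big(t_j^{p/2}\|a_j\|_2\big)\big(t_j^{p/2-1}\sqrt{L(a_j)}\big)\le U\sqrt{3\Delta}.
\]
In the same way, $\|u_s\|_2\le(3\sum_jt_j^{p-2})^{1/2}\lesssim t_{j_+}^{p/2-1}$.
\end{proof}
In the applications, $\A$ is a union of lists, and a function appearing in several lists receives the smallest of its lengths. If there is one list $\A_j$ for each level, the lengths
\begin{equation}\label{length}
L=\log|\A_j|+|j|+1\quad\text{on }\A_j
\end{equation}
satisfy the hypothesis, because $\sum_{j\in\mathbb Z}e^{-|j|-1}<1$.

\subsection{Proofs of the results of Section~\ref{sec:oracle}}
\subsubsection{Proof of Theorem~\ref{th:general}}
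Let $s\in S_m$. We claim that
\[
\kappa\|\hat f-s\|_p\le\gamma(\hat f)+\gamma(s)+2\pen(\hat m)+2\pen(m).
\]
This is clear if $\|\hat f-s\|_p\le\pen(\hat m)+\pen(m)$. Otherwise, some $a\in A_{\hat m,m}$ satisfies
\[
\kappa\|\hat f-s\|_p\le|\langle a,\hat f-s\rangle|\le|Y(a)-\langle a,\hat f\rangle|+|Y(a)-\langle a,s\rangle|,
\]
and the claim follows from the definition of $\gamma$. By \eqref{est}, its right-hand side is at most $2\gamma(s)+4\pen(m)+\delta$. Finally, $\gamma(s)\le Z+\|f-s\|_p$ because $\|a\|_{p'}\le1$. The triangle inequality concludes.\qed

\subsubsection{Proof of Theorem~\ref{th:norming}}
Let $T$ be a $\kappa$-net of the unit sphere of $S$, contained in that sphere, with $|T|\le(3/\kappa)^D$. A set that is norming for $T$ with constant $2\kappa$ is norming for the whole sphere.

\paragraph{Case $p\le2$.} For each $s\in T$, take $a$ with $\|a\|_{p'}=1=\langle a,s\rangle$. Then $\|a\|_2\le N^{1/p-1/2}$, and $w(A)\le N^{1/p-1/2}\sqrt{2\log(2|T|)}$.

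\paragraph{Case $p>2$.} We apply Lemma~\ref{le:code} with $t_0=D^{-1/p}$. Let $j_+$ be the largest $j$ with $t_j\le1$, and take $j_-\le0$ with $N(2t_{j_-})^p\le1/2$. The integral condition then holds. For $j\le0$, let $\A_j$ consist of the exact marks of the elements of $T$, so that $\log|\A_j|\lesssim D$.

Let $1\le j\le j_+$ and $k_j=t_j^{-p}=D2^{-jp}\ge1$. We construct a list of marks with
\begin{equation}\label{key}
\log|\A_j|\lesssim j\,k_j .
\end{equation}
As in \cite{BLM89}, we combine the Lewis basis with the dual Sudakov inequality. Let $\tau_i=G(i)^p$. By \eqref{lewis}, $\sum_i\tau_i=D$, and $(g_k)$ is orthonormal for the Euclidean norm $\|s\|_\tau^2=\sum_i\tau_i^{1-2/p}s_i^2$ on $S$. H\"older's inequality gives $\|s\|_\tau\le D^{1/2-1/p}$ on $T$. The standard Gaussian vector $\zeta$ of $(S,\|\cdot\|_\tau)$ satisfies $\E\zeta_i^2=\tau_i^{2/p}$. We treat separately the set
\[
H_j=\{i:\tau_i>2^{-jp^2}\},\qquad|H_j|\le D2^{jp^2},
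\]
and its complement.

On $H_j$ we use the exact mark. It has at most $k_j$ nonzero entries, so the number of possibilities is at most
\[
\big(2eD2^{jp^2}/k_j\big)^{k_j}=\big(2e\,2^{j(p^2+p)}\big)^{k_j}.
\]

Outside $H_j$ we use the seminorm $\|s\|_{(j)}=(\sum_{i\notin H_j}|s_i|^{2p})^{1/(2p)}$. We have
\[
\E\|\zeta\|_{(j)}\lesssim\Big(\sum_{i\notin H_j}\tau_i^2\Big)^{1/(2p)}\le D^{1/(2p)}2^{-jp/2}.
\]
Let $\rho_j=\frac12t_j\eta_j^{1/(2p)}$. Then $\rho_j\approx D^{-1/(2p)}2^{j(1/2-1/p)}\ge D^{-1/(2p)}$. By the dual Sudakov inequality, $T$ has a $\rho_j$-net for $\|\cdot\|_{(j)}$ whose log-cardinality is at most a constant times
\[
D^{1-2/p}\cdot D^{1/p}2^{-jp}\cdot D^{1/p}=k_j .
\]
By \eqref{mark} with $q=2p$, this net provides marks outside $H_j$ with error $\eta_j$. Pasting the two parts together proves \eqref{key}.

With the lengths \eqref{length}, and since $t_j^{p-2}k_j=D^{2/p}4^{-j}$,
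\[
\sum_jt_j^{p-2}L(a_j)\lesssim D^{2/p-1}\sum_{j\le0}2^{j(p-2)}(D+|j|)+D^{2/p}\sum_{j\ge1}j4^{-j}\lesssim D^{2/p}.
\]
Lemma~\ref{le:code} gives $w(A)\lesssim D^{1/p}$.\qed

\subsubsection{Proof of Theorem~\ref{th:main}}
By Theorem~\ref{th:general}, it suffices to bound $\E Z^p$. Recall that $\dim(S_m+S_{m'})\le D_m+D_{m'}$.

\paragraph{Case $p\le2$.} Apply \eqref{conc} to each $A_{m,m'}$ with $\sigma=N^{1/p-1/2}$ and $y=x_m+x_{m'}$, and sum over pairs. For $K_p$ large, this gives $\E Z^p\lesssim\e^pN^{1-p/2}\le\pen(m)^p$ for every $m$.

\paragraph{Case $p>2$.} If the model $\{0\}$ is added, give it the weight $0$. Its pair with itself has an empty norming set, and the sum of $e^{-x_m-x_{m'}}$ over all other pairs is at most $3\Sigma$.

For $1\le k\le N$, put
\[
\Xi_k=\max_{|I|=k}\Big(\sum_{i\in I}|\xi_i|^p\Big)^{1/p},\qquad h_k=\E\,\Xi_k+\sqrt{2(k^{2/p}+p\log N)},
\]
and let $\Xi_0=h_0=0$. By \eqref{top} and $\log N\lesssim k^{2/p}\log(eN/k)$, we have $h_k\lesssim k^{1/p}\sqrt{\log(eN/k)}$. The variable $\Xi_k$ is the maximum of $\langle b,\xi\rangle$ over the vectors $b$ with at most $k$ nonzero entries and $\|b\|_{p'}\le1$. These satisfy $\|b\|_2\le1$, so \eqref{conc} yields
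\begin{equation}\label{Xi}
\E\max_k(\Xi_k-h_k)_+^p\lesssim N^{-p}\sum_{k\ge1}e^{-k^{2/p}}\lesssim N^{-p}.
\end{equation}

Fix a pair, and write $A=A_{m,m'}$, $x=\max(x_m,x_{m'})$ and $\lambda=\log(eN/x)\ge1$. Take $k=0$ if $x\le\lambda$, and $k=\lceil x/\lambda\rceil$ otherwise. In the second case $\log(eN/k)\le2\lambda$. With $\sigma_k=(k+1)^{1/p-1/2}\le1$, we have in both cases
\begin{equation}\label{kchoice}
h_k+\sigma_k\sqrt x\lesssim\big(x\min\{x,\lambda\}^{p/2-1}\big)^{1/p}.
\end{equation}
Let $a'$ be obtained from $a\in A$ by deleting its $k$ largest entries in absolute value, and let $A'=\{a':a\in A\}$. Then $|\langle a-a',\xi\rangle|\le\Xi_k$, so $w(A')\le w(A)+h_k$. The entries of $a'$ are bounded by $(k+1)^{-1/p'}$, so $\|a'\|_2\le\sigma_k$. By Theorem~\ref{th:norming} and \eqref{kchoice}, for $K_p$ large,
\[
\pen(m)+\pen(m')\ge\e\Big(w(A')+\sigma_k\sqrt{2(x_m+x_{m'})}+h_k\Big).
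\]
The contribution of this pair to $Z/\e$ is therefore at most
\[
\Big(\max_{a'\in A'}|\langle a',\xi\rangle|-w(A')-\sigma_k\sqrt{2(x_m+x_{m'})}\Big)_++\max_l(\Xi_l-h_l)_+ .
\]
The second term is the same for all pairs. Summing \eqref{conc} over pairs and using \eqref{Xi}, we get $\E Z^p\lesssim\e^p(\Sigma+N^{-p})$. This proves the last assertion. Inequality \eqref{main} follows because $\psi_{p,N}\ge1$.\qed

\subsection{Proofs of the results of Section~\ref{sec:minimax}}
\subsubsection{Proof of Theorem~\ref{th:lower}}
The function $\psi_{p,N}$ is equivalent to the larger of a term in $D$ and a term in $x$, so we treat the two separately.

For the term in $D$, take one model, spanned by the indicators of $D$ disjoint blocks of size $n$. Its minimax risk is $\e^pDn^{1-p/2}\E|\xi_1|^p$. Choose $n=1$ if $p\ge2$, and $n=\lfloor N/D\rfloor$ if $p<2$. This also settles the cases $M=1$ and $N<4$, in which $x$ is bounded.

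Now let $M\ge2$ and $N\ge4$. For $1\le k\le N/4$, \cite[Lemma 4.10]{Mas07} provides a family $\mathcal I$ of $k$-subsets with pairwise symmetric differences of size at least $k/2$ and $\log|\mathcal I|\ge0.23\,k\log(N/k)$. If $p<2$, take $k=\lfloor N/4\rfloor$. If $p\ge2$, take $k=\max\{1,\lfloor x/(4\lambda)\rfloor\}$ with $\lambda=\log(eN/x)$. In this case $k\ge x/(8\lambda)$ and $N/k\ge\max\{4,N/x\}$, so $\log(N/k)\ge\lambda/2$. In both cases $\log|\mathcal I|\gtrsim x$.

Keep $M'=\min\{M,|\mathcal I|\}\ge2$ of these sets, so that $\log M'\gtrsim x$, and take as models the lines $\R\1_I$. Fano's lemma applied to the points $\e\sqrt{(\log M')/(8k)}\,\1_I$ bounds the minimax risk from below by $c\,\e^px^{p/2}k^{1-p/2}$. This is the required term, since $k\approx N$ if $p<2$, and $k\le x/\min\{x,\lambda\}$ if $p\ge2$.\qed

\subsubsection{Proof of Proposition~\ref{pr:linear}}
Index the coordinates by $\mathbb Z/N\mathbb Z$. The basis vector $e_0$ is the mean of $i\mapsto\cos(2\pi Ki/N)$ for a uniform frequency $K$. By \eqref{maurey}, the span $S$ of the sines and cosines at some $D$ frequencies satisfies $d_p(e_0,S)^p\lesssim ND^{-p/2}$. By translation invariance, the same holds for every $e_i$. Choose $N=\lfloor c'D^{p/2}\rfloor$, with $c'$ so small that $C\,d_p(e_i,S)^p\le2^{-p}$. Taking $\theta=te_i$ and $t\to\infty$ gives $\|Qe_i-e_i\|_p\le1/2$, hence $Q_{ii}\ge1/2$. Taking $\theta=0$ then gives $v\ge\E\|Q\xi\|_p^p\ge2^{-p}N\,\E|\xi_1|^p$.\qed

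\subsection{Proofs of the results of Section~\ref{sec:reg}}
\subsubsection{Marks and fat-shattering dimension}
The next lemma is a variant of the covering bound of \cite{ABCH97}. Its counting step is the disambiguation argument of Alon, Hanneke, Holzman and Moran \cite{AHHM21}. A related use of uniform covers for functions of small mean appears in \cite{SST10}.
\begin{lemma}\label{le:fat}
Let $\mu$ be a probability measure, $t>0$, $0<\eta\le1$ and $d=\fat_T(t/4)<\infty$. There is a list $\A$ with $\log|\A|\le Cd\log^2(2/\eta)$ that contains, for every $s\in T$, a mark of $s$ at level $t$ with error $\eta$.
\end{lemma}
\begin{proof}
Call \emph{gaps} the four intervals $\pm(t,3t/2)$ and $\pm(3t/2,2t)$. For $s\in T$, label a pair $(z,I)$, formed of a point and a gap, by $1$ if $s(z)\ge\sup I$ and by $0$ if $s(z)\le\inf I$. Leave it unlabelled otherwise. Say that $s$ and $s'$ \emph{conflict} at $z$ if they give opposite labels to some $(z,I)$. Where they do not conflict, $\sgn(s')\1_{\{|s'|>3t/2\}}$ satisfies both conditions for marking $s$. By taking a maximal family, it thus suffices to bound $H=\log|T'|$ for any finite $T'\subset T$ whose members conflict pairwise on sets of measure larger than $\eta$. We may assume $|T'|\ge2$, which forces $d\ge1$.

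A random sample of size $n=\lceil2H/\eta\rceil$ misses the conflict set of a given pair with probability less than $|T'|^{-2}$. Hence some sample meets all the conflict sets. Let $\Omega$ be the set of pairs $(z,I)$ with $z$ in this sample, and let $n'=\max\{4n,d\}$. A class \emph{shatters} a subset of $\Omega$ if it realizes all its $\{0,1\}$-labellings. A set shattered by $T'$ involves distinct points $z$, so it has at most $d$ elements. There are therefore at most $2^u$ such sets, with $u=d\log_2(en'/d)$.

Fix $s\in T'$. Run through $\Omega$ in a fixed order, maintaining a class $V\ni s$, initially $T'$. At $\omega\in\Omega$, let $V_i$ consist of the members of $V$ that label $\omega$ by $i$. Predict the $i$ for which $V_i$ shatters more sets, with ties going to $0$. If $s$ has the opposite label, record $\omega$, output that label, and replace $V$ by the corresponding $V_i$. Otherwise, output the prediction and keep $V$.

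A set shattered by $V_0$ or $V_1$ is shattered by $V$ and does not contain $\omega$. If both shatter it, then $V$ also shatters its union with $\{\omega\}$. So each record at least halves the number of shattered sets, and this number stays at least $1$. Hence there are at most $u$ records. The output extends the labels of $s$ and is determined by the set of records. Two members of $T'$ conflict on the sample, so their outputs differ. Since $u\ge d$,
\[
e^H\le\sum_{i\le u}\binom{n'}{i}\le(en'/d)^u .
\]
As $n\le4H/\eta$, the ratio $y=H/d$ satisfies $y\le2\log^2(e+16ey/\eta)$. This implies $y\le C\log^2(2/\eta)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:reg}}\label{sec:proofreg}
Let $T=T_{m,m'}$ be nonempty, and let $B=B(T)\ge1$. Apply Lemma~\ref{le:code} with $t_j=2^{j-2}$, $j_-=0$, and $j_+$ the largest $j$ with $t_j\le B$. The integral condition holds because $\mu$ is a probability measure. Since $T$ is symmetric, $\fat_T(2^{j-4})\ge1$ for $j\le j_+$. As $\log(2/\eta_j)\lesssim j+1$, Lemma~\ref{le:fat} and \eqref{length} give lengths $L\lesssim(j+1)^2\fat_T(2^{j-4})$. We obtain a norming set with
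\[
w(A)\lesssim\sqrt{\Delta_p(T)},\qquad\sigma(A)\le\sigma:=C_pB^{p/2-1},
\]
where $C_p\ge1$. The term $j=j_+$ of $\Delta_p(T)$ shows that $\sigma^2\log\sigma\lesssim\Delta_p(T)$. Hence, with $y=x_m+x_{m'}+p\log\sigma$ and $K_p$ large,
\[
\pen(m)+\pen(m')\ge\e\big(w(A)+\sigma\sqrt{2y}\big).
\]
Summing \eqref{conc} over pairs gives $\E Z^p\lesssim\e^p$, and Theorem~\ref{th:general} concludes.\qed

\subsubsection{Proof of Corollary~\ref{cor:reg}}
If $z_1,\dots,z_d$ witness $\fat_T(t)\ge d$, averaging over independent random signs gives
\begin{equation}\label{rad}
dt\le\E\sup_{s\in T}\sum_{i\le d}\epsilon_is(z_i).
\end{equation}

(i) Take $x_D=1+2\log D$. Let $T_{D,D'}$ be the set of elements of $S_n$ of unit $\L_p$-norm, where $n=\min\{P,2\max(D,D')\}$. Their coefficient vectors have Euclidean norm at most $1$, so $B\le\Phi\sqrt n$. By \eqref{top} with $r=2$, applied to the variables $\sum_i\epsilon_i\varphi_k(z_i)/(\Phi\sqrt d)$, the right-hand side of \eqref{rad} is at most $C\Phi\sqrt{dn\log(eP/n)}$. Hence $\fat(t)\lesssim\Phi^2n\log(eP/n)/t^2$. For $p<4$, the series $\sum_j(j+1)^22^{j(p-4)}$ converges, so $\Delta_p\lesssim\Phi^2n\log(eP/n)$. Also $B^{p-2}(x_D+x_{D'})\lesssim\Phi^2n$, because $\Phi\ge1$. So Theorem~\ref{th:reg} applies with $\pen(D)$ a large multiple of $\Phi\e\sqrt{D\log(eP/D)}$.

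(ii) Take the single model $F$, with $x=1$ and penalty $\rho$. By convexity and symmetry, the normalized differences in \eqref{T} lie in $\rho^{-1}F$. There are none if $\rho\ge1$. Otherwise $B^{p-2}\le\rho^{-\alpha}$ and $\Delta_p\le C_{p,\alpha,R}\,\rho^{-\alpha}$. So Theorem~\ref{th:reg} applies with $\rho$ a large multiple of $\e^{2/(2+\alpha)}$.\qed

\subsubsection{Proof of Theorem~\ref{th:trig}: upper bound}
Take $x_m=1+\log M$. On $S=S_{\Lambda_m}+S_{\Lambda_{m'}}$ we have $\|s\|_\infty\le B\|s\|_2$ with $B=2\sqrt D$, and the $\L_p$ unit sphere $T$ lies in the $\L_2$ unit ball.

\paragraph{Case $p<4$.} Point evaluations have norm at most $B$ on $(S,\|\cdot\|_2)$. So \eqref{rad} gives $\fat_T(t)\le B^2/t^2$, and $\Delta_p(T)\lesssim D$. Theorem~\ref{th:reg} gives the result.

\paragraph{Case $p\ge4$.} We construct a norming set with $w(A)\lesssim B^{p/2-1}\sqrt{\log B}$ and $\sigma(A)\lesssim B^{p/2-1}$. The last step of Section~\ref{sec:proofreg} then applies, with a penalty of order $\e D^{(p-2)/4}\sqrt{\log(2DM)}$. To obtain the exact logarithm, the description lengths must depend on $s$. We adapt the interpolation method of van Handel \cite{vH18}, itself related to Talagrand's ellipsoid theorem.

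Take $t_j=2^{j-2}$ for $0\le j\le j_+$, where $j_+$ is the largest $j$ with $t_j\le B$. Choose $q\ge2$ with $q\lesssim\log B$ and $2^{-q}\le\min_j\eta_j$. The standard Gaussian vector of $S$ has pointwise variance at most $B^2$, so $\E\|\zeta\|_q\le\ell:=B\sqrt q$. For $y\in S$, let $\|y\|_*=\sup\{\langle y,b\rangle:b\in S,\ \|b\|_q\le1\}$.

Fix $s\in T$, and put $\rho_j=t_j/8$ and $y_{-1}=s$. Let $y_j$ be the element of smallest $\L_2$-norm in the convex set $\{y\in S:\|y-s\|_q\le\rho_j\}$. If $b\in S$ and $\|b\|_q\le1$, this set contains $y_{j-1}-\rho_jb/2$, so $\langle y_j,y_{j-1}-\rho_jb/2-y_j\rangle\ge0$. Therefore
\[
\rho_j\|y_j\|_*\le2\langle y_j,y_{j-1}-y_j\rangle\le\|y_{j-1}\|_2^2-\|y_j\|_2^2,\qquad\text{so}\qquad\sum_{j\ge0}\rho_j\|y_j\|_*\le1 .
\]

Let $h\ge1$ be an integer and $r=h\rho_j/\ell^2$. Cover $\{\|y\|_*\le r\}$ by Euclidean balls of radius $\sqrt{r\rho_j}$, and cover each of these by $\L_q$-balls of radius $\rho_j$. The two Sudakov inequalities give a $\rho_j$-net of size at most $e^{C_0h}$. Give the marks \eqref{mark} at level $t_j$ of its points the length $L=(C_0+1)h+j_+-j$. The sum of $e^{-L}$ over all these lists is at most $e/(e-1)^2<1$.

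For $s$ and level $j$, use $h_j=1+\lfloor\ell^2\|y_j\|_*/\rho_j\rfloor$. This is bounded uniformly in $s$, so finitely many lists suffice. The corresponding net has a point within $2\rho_j=t_j/4$ of $s$ in $\L_q$, and its mark has error at most $2^{-q}\le\eta_j$. Finally,
\[
\sum_jt_j^{p-2}L(a_j)\lesssim B^{p-4}\Big(\sum_jt_j^2(1+j_+-j)+\ell^2\sum_j\rho_j\|y_j\|_*\Big)\lesssim B^{p-2}\log B .
\]
Lemma~\ref{le:code} gives the required norming set.\qed

\subsubsection{Proof of Theorem~\ref{th:trig}: lower bound}
Constants may now depend on $C$. The standard Gaussian vector of $S_{\{1,\dots,D\}}$ has variance $2D$ at every point, so $v_p(D,M)\gtrsim\sqrt D$. The functions $0$ and $\cos(2\pi k\,\cdot)$, $1\le k\le M$, are at mutual $\L_p$-distances at least $1/2$. Fano's lemma thus gives $v_p(D,M)\gtrsim\sqrt{\log M}$. These two bounds suffice when $D$ is bounded, so we assume that $D$ is large.

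For an even integer $n\ge4$, let $b(z)=(1-n\operatorname{dist}(z,\mathbb Z))_+$, so that $\|b\|_2^2\le1/n$. Its Fourier coefficients are $1/n$ at $k=0$ and $n\sin^2(\pi k/n)/(\pi k)^2$ elsewhere. They are nonnegative and sum to $b(0)=1$. So $b$ is the mean of $\cos(2\pi K\,\cdot)$ for a random frequency $K\ge0$. By \eqref{maurey}, there is a set $\Lambda$ with $|\Lambda|\le D$ and
\begin{equation}\label{spike}
d_p(b,S_\Lambda)^p\lesssim D^{-p/2}.
\end{equation}
We consider two families, all of whose members are as close as in \eqref{spike} to one of the models.
\begin{itemize}
\item The $n/2$ translates $b(\cdot-2i/n)$, with the single model $S_\Lambda$. Their supports have disjoint interiors.
\item The $M$ dilates $b(n^l\,\cdot)$, $0\le l<M$, with the models $S_{n^l\Lambda}$. Dilations by integers preserve $\mu$, so comparing two members amounts to comparing $b$ with $b(n^k\,\cdot)$ for some $k\ge1$. We have $b\ge1/2$ on an arc of length $1/n$. This arc consists of whole periods of $b(n^k\,\cdot)$, which vanishes on a proportion $1-2/n\ge1/2$ of it.
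\end{itemize}
In both families, the $\L_p$-distances between members, and to $0$, are at least a constant times $n^{-1/p}$. Take the larger family, of size $M'=\max\{n/2,M\}$, and multiply it by $H=\e\sqrt{n(\log M')/8}$. Fano's lemma and \eqref{spike} give
\[
\big(\e\,v_p(D,M)\big)^p\ge H^p\big(c_p/n-C\,C_pD^{-p/2}\big).
\]
Choose $n\approx D^{p/2}$ so that the bracket is at least $c_p/(2n)$. Then
\[
v_p(D,M)\gtrsim n^{1/2-1/p}\sqrt{\log M'}\gtrsim D^{(p-2)/4}\sqrt{\log(2DM)} .
\]

Finally, $\P(K>nD)\le2/(\pi^2D)$. By Markov's inequality in \eqref{maurey}, one can therefore take $\Lambda\subset\{0,\dots,nD\}$ in \eqref{spike}. The translates then lie as close as in \eqref{spike} to the $2D$-term combinations of $P=2nD+1$ trigonometric functions. For $p>4$ we have $\sqrt{D\log P}=o(D^{(p-2)/4})$, so Corollary~\ref{cor:reg}(i) fails.\qed

\end{document}
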